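# Universal In-Context Computation by Prompting Linear Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear RNNs are known to be universal in-context approximators. However, the known prompts are tables of function values, and the model is built for one query length. We ask whether a prompt can instead be a program. The obstacle is that a Linear RNN has no nonlinear feedback with which to run one. We show that it needs none. One fixed Linear RNN with rational weights and no gates, given a query, a program and then blank tokens, outputs the result of running the program on the query. It uses no chain of thought, and its precision is logarithmic in the sequence length. This ability is governed by the eigenvalues of the transition matrices. One irrational rotation angle suffices. Models with real eigenvalues, gated or not, compute exactly the Kalmár elementary functions, and none of them is universal. A computation of $\tau$ steps on $n$ tokens takes $2^{O(n+\tau)}$ blanks, and an exponential cost is unavoidable without expanding eigenvalues. With $2^{\mathrm{poly}(n)}$ blanks, Linear RNNs decide exactly the counting hierarchy.

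## 1 Introduction

A useful prompt describes a task once and then works for every query. Petrov et al. (2024) proved that fixed recurrent models, including Linear RNNs, can be prompted to approximate any continuous function and to represent any map on $n$ tokens. Their prompts list the values of the target, and the model looks the query up. This leaves open whether a Linear RNN can be *programmed*: can one finite prompt make it carry out an algorithm on queries of every length?

There is good reason for doubt. The known routes to universal computation with neural networks use a nonlinear feedback loop. The loop may pass through the state update (Siegelmann and Sontag, 1995), through generated tokens (Pérez et al., 2021; Qiu et al., 2025; arXiv:2612.39772), or through an external tape (Zubić et al., 2026). A Linear RNN reading a given sequence has no such loop. A state cannot even test its own value and reset itself. Petrov et al. identify this as a basic limit on the algorithms these models can express. They also leave open whether structural constraints on the transition matrices matter, and how to tell whether a given model is universal.

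We give the model one additional resource: time, in the form of blank tokens after the prompt. Nothing the model outputs is fed back to it. Our contributions are as follows.

1. We construct a fixed, ungated Linear RNN that runs any program given as its prompt. It halts by itself, without being told a time bound (Theorem 1).
2. We show that this requires an eigenvalue whose argument is an irrational multiple of $\pi$. Without one, Linear RNNs compute exactly the elementary functions, and multiplicative gates do not help (Theorem 2).
3. We determine exactly what exponentially many blanks can decide, and show that logarithmic precision suffices for our construction (Theorem 3).
4. We deduce that prompts of $O(\log\log(1/\epsilon))$ bits, followed by blanks, approximate any computable continuous function. We also deduce that universal in-context approximation is undecidable (Corollaries 4 and 5).

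## 2 Preliminaries

**Linear recurrent architectures.** We use the architectures of Petrov et al. (2024). A model is a finite stack of layers
$$
s_t=As_{t-1}+Bx_t+b,\qquad
y_t=\begin{cases}\phi(s_t)&\text{(Linear RNN)},\\ \gamma(x_t)\odot\phi(s_t)&\text{(Gated Linear RNN)},\end{cases}
$$
where $\phi$ and $\gamma$ are ReLU MLPs. All weights and initial states are real algebraic numbers, so they cannot store an infinite table. The *spectrum* of a model is the set of eigenvalues of its matrices $A$. A number $\lambda$ has *rational phase* if $\lambda^m$ is a nonnegative real for some integer $m\ge1$. Real numbers and roots of unity have rational phase.

**Computing with blank tokens.** Tokens are one-hot encodings of a finite alphabet $\Sigma$ and a blank $\square$. For a word $w\in\Sigma^*$ of length $n$, we run the model on $w\square\square\square\cdots$. The model *computes* a partial function $f:\Sigma^*\to\mathbb N$ with *padding* $T(w)$ if
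$$
y_{n+1+t}=\begin{cases}(0,0)&0\le t<T(w),\\ (1,f(w))&t\ge T(w),\end{cases}
$$
where $T(w)=\infty$ exactly when $f(w)$ is undefined. It *decides* a language if it computes its indicator.

Take $\Sigma=\{0,1,\#\}$. A model is a *universal in-context computer* if every partial computable $f:\{0,1\}^*\to\mathbb N$ has a prompt $p$ such that the model computes $f(q)$ on $q\#p$ for all queries $q$.

**Theory of padded and recurrent models.** Transformers with polynomially many blanks decide exactly uniform $\mathsf{TC}^0$ (Merrill and Sabharwal, 2025). There, each blank is a new memory cell. In a recurrent model it is only one more application of a fixed map. State-space models also lie in $\mathsf{TC}^0$ (Merrill et al., 2024). This is consistent with our results, since that bound is in terms of the padded length.

Alsmann and Lange (2025) proved that it is undecidable whether a state-space model accepts *some* input. In their construction the input spells out the run of a machine and the model checks it. Here the model must produce the computation itself. Abadie et al. (2026) obtain accuracy from running time, using a nonlinear RNN whose weights depend on the target.

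The choice of eigenvalues is known to affect finite-state tracking (Sarrof et al., 2024; Grazzi et al., 2025) and the cost of approximating linear maps (Ran-Milo et al., 2024). To our knowledge, it was not known to determine Turing completeness.

## 3 Programming with Impulses

**Circuits.** A *signal* is a real sequence $(u_t)_{t\ge0}$. A *circuit* is a finite acyclic graph that builds signals from its inputs using linear combinations without bias, ReLU, and *filters*
$$
(S_Au)_t=\sum_{r\le t}A^{t-r}u_r .
$$
A *gated* circuit may also multiply two signals pointwise. We write $S=S_1$ for the prefix sum. Complex signals are pairs of real ones, so $S_\zeta$ with $|\zeta|=1$ is the filter of a rotation matrix.

Circuits are the LSRL programs of Petrov et al. with zero biases and zero initial states. To turn a circuit into a model, use one layer per node. Earlier nodes pass through state coordinates with $A=0$, and through MLPs as $\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$. Conversely, every model is a circuit whose inputs are the tokens, the constant $1$ and a pulse at the first position.

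Delaying all inputs of a circuit delays every node. In an ungated circuit, scaling all inputs by a positive constant scales every node.

**Routines.** Let $\delta_T$ be the unit pulse at time $T$, with $\delta_\infty=0$. A *routine* for a partial function $F:\mathbb N^k\to\mathbb R^l$ is a circuit that maps
$$
(1,a)\,\delta_0\ \longmapsto\ (1,F(a))\,\delta_{T(a)},
$$
where the running time $T(a)$ is infinite exactly when $F(a)$ is undefined. Each filter matrix of a routine must be $2^{-j}$ times an orthogonal matrix, for some integer $j\ge0$. Hence every node is bounded by a polynomial in $t$ and $|a|=\sum_i a_i$. A routine is *fast* if $T(a)\le\mathrm{poly}(|a|)$.

**Basic operations.** Inside a routine we have the signals $1=S\delta_0$, $a_i=S(a_i\delta_0)$, $t=S1-1$ and $\lambda^t=S_\lambda\delta_0$. For integer-valued $u$, the indicator $[u>0]$ equals $\mathrm{ReLU}(u)-\mathrm{ReLU}(u-1)$. This gives all integer comparisons and Boolean operations.

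With gates, $S([t=D]\,u)$ holds the value $u_D$ from time $D$ on. Routines compose by connecting them in series. Arguments are carried along by multiplying their held values by the finishing pulse. Compositions of fast integer-valued routines are fast.

**Compilation.** We will program with gates and remove them afterwards.

**Lemma 1 (Gate removal).** *If $F$ has a gated routine with running time $T(a)$, it has an ungated routine with running time $|a|+T(a)$. The new filter matrices are $1$ and Kronecker products of the old ones. Rational weights remain rational.*

The proof is in Appendix A. To connect routines to tokens, encode a word $w$ of length $n$ by the vector $a(w)\in\mathbb N^\Sigma$ with $a_\sigma=\sum_{i:\,w_i=\sigma}2^{n-i}$. Note that $1+|a(w)|=2^n$.

**Lemma 2 (Reading the input).** *If $F$ has a gated routine with running time $T$, then a Linear RNN computes $w\mapsto F(a(w))$ with padding $|a(w)|+T(a(w))$. Its transition matrices are direct sums of $0$, $\frac12$ and the matrices from Lemma 1.*

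*Proof.* Modify the routine to output $(1,\,1+|a|,\,(1+|a|)F(a))$ and remove its gates.

A state with $A=\frac12$ provides $2^{-i}$ at position $i$. Let $x^\sigma$ be the input coordinate for $\sigma$. The prefix sum of $\min(x_i^\sigma,2^{-i})$ equals $2^{-n}a_\sigma\in[0,1]$ once $w$ has been read. The signal $[Sx^\square=1]$ is a unit pulse at the first blank. Taking its minimum with $2\cdot2^{-i}$ and with these prefix sums gives the impulse $2^{-n}(1,a(w))$.

By homogeneity, the routine answers with the impulse $(2^{-n},1,F(a(w)))$. Output the prefix sums of all coordinates but the first. ∎

## 4 Universal In-Context Computation with Linear RNNs

Fix an algebraic number $\zeta=e^{i\theta}$ of modulus one that is not a root of unity, for example $(3+4i)/5$.

**Theorem 1.** *Suppose a multitape Turing machine computes a partial function $f:\Sigma^*\to\mathbb N$ in $\tau(w)$ steps. Then a Linear RNN computes $f$ with padding $2^{O(|w|+\tau(w))}$.*

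*Its transition matrices are direct sums of $0$, $\frac12$ and orthogonal matrices. Every eigenvalue other than $0$ and $\frac12$ is a root of an integer power of $\zeta$. For $\zeta=(3+4i)/5$, all weights are rational.*

*In particular, taking the machine to be an interpreter gives a universal in-context computer whose prompts are the interpreter's programs.*

The transition matrices are diagonalisable over $\mathbb C$, so the theorem also holds for complex-diagonal models.

The construction has three steps. We first show how to call a routine repeatedly, although its states cannot be reset. We then use the rotation to schedule bounded loops, and finally one unbounded loop. A *$\zeta$-routine* is a gated routine whose only filters are $S$ and $S_\zeta$.

### 4.1 Resetting a state without feedback

A state cannot erase itself. However, a second copy of the preceding layers can replay its input later, with the opposite sign. That copy must in turn be erased by a third, and so on. The regress ends because each new copy needs one filter fewer. This combines uncomputation (Bennett, 1973) with tail cancellation for linear filters (Wang and Smith, 1997).

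**Lemma 3 (Replay).** *Let $R$ be a $\zeta$-routine with at most $\ell\ge1$ filters on any path. There is a gated circuit $R'$, with filters $S$ and $S_\zeta$, that has the following property.*

*Take any finite or infinite list of arguments $a^{(i)}$, start times $t_i\ge0$ and lengths $W_i\ge1$ with $t_i+(\ell+1)W_i\le t_{i+1}$. Feed $R'$ the signals*
$$
z^{(j)}=\sum_i(1,a^{(i)})\,\delta_{t_i+jW_i},\qquad 0\le j\le\ell,
$$
*and a complex signal $c$ that equals $\zeta^{W_i}$ on $[t_i+W_i,\ t_i+(\ell+1)W_i)$. Then on each window $[t_i,t_i+W_i)$, the output of $R'$ equals that of $R$ on the single impulse $(1,a^{(i)})\delta_{t_i}$. Outside the windows it is zero.*

*Proof.* Write $u_r(a)$ for the value of a node $u$ of $R$ at time $r$ on input $(1,a)\delta_0$. Suppose paths ending at $u$ contain at most $e$ filters. For each $j\le\ell-e$ we construct a signal $u^{(j)}$ that equals $u_r(a^{(i)})$ at time $t_i+jW_i+r$, for $0\le r<W_i$, and is zero at all other times.

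For the inputs, take $z^{(j)}$. Linear combinations, ReLU and products act pointwise and preserve zero, so we apply them separately for each $j$.

Now consider a filter $s=S_\lambda u$. Here $j\le\ell-1$, and both $u^{(j)}$ and $u^{(j+1)}$ have been constructed. Let $\chi$ be the prefix sum of the first coordinate of $z^{(j)}-z^{(j+1)}$. It is the indicator of the intervals $I_i=[t_i+jW_i,\ t_i+(j+1)W_i)$. With $c_1=1$ and $c_\zeta=c$, put
$$
s^{(j)}=\chi\cdot S_\lambda\big(u^{(j)}-c_\lambda u^{(j+1)}\big).
$$
The value $u_r(a^{(i)})$ enters this filter during $I_i$. Exactly $W_i$ steps later its contribution has become $\lambda^{W_i}u_r(a^{(i)})$, and the second term cancels it. This happens after $I_i$ ends and before $t_i+(j+2)W_i\le t_{i+1}$. So during $I_i$ the filter contains exactly the contributions of call $i$, as required.

The output of $R'$ is the copy $j=0$ of the output of $R$. ∎

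### 4.2 Bounded loops

To use Lemma 3 we need many widely spaced pulses. We take the times at which $\zeta^t$ is close to $\pm1$. Let $\eta_t$ be the distance from $t\theta$ to $\pi\mathbb Z$. The pulses must be exactly Boolean, although all our operations are continuous. The next lemma, proved in Appendix B, provides this.

**Lemma 4 (Exact pulses).** *There is an integer $C\ge1$ with $\eta_t\ge(2t)^{-C}$ for all $t\ge1$. There is also a fixed expression in $K$ and $\operatorname{Im}\zeta^t$, built from rational polynomials and ReLU, that equals $[K\eta_t<3]$ for all integers $K\ge25$ and $1\le t\le K^2$.*

**Lemma 5 (Bounded sums).** *If $h(a,i)$ has a fast $\zeta$-routine, then so does $(a,m)\mapsto\sum_{i<m}h(a,i)$.*

*Proof.* Let $R$ be the routine for $h$, with $\ell$ as in Lemma 3. Choose a polynomial $W=W(a,m)\ge1$ with natural coefficients that exceeds the running time of $R$ on $(a,i)$ for all $i<m$. Put
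$$
G=(\ell+1)W,\qquad K=6(2G)^C+2m+25,\qquad e_t=[1\le t\le K^2]\,[K\eta_t<3].
$$
The signal $e$ is available by Lemma 4.

*The pulses of $e$ are far apart.* If $t<t'$ are pulses, then $\eta_{t'-t}<6/K\le(2G)^{-C}$. Lemma 4 gives $t'-t>G$.

*There are at least $m$ pulses.* Divide $\mathbb R/\pi\mathbb Z$ into $2K$ arcs of length $\pi/(2K)<3/K$. Among the $K^2+1>2Km$ points $t\theta$ with $0\le t\le K^2$, some $m+1$ share an arc. Subtracting the smallest of their indices from the others gives $m$ pulses.

Let $z^{(0)}=e\,[Se\le m]\cdot(1,a,Se-1)$. Its pulses carry the arguments $(a,0),\dots,(a,m-1)$. Feeding a copy of its generating circuit with $[t=jW]\,(1,a,m)$ gives the delayed signal $z^{(j)}$. Take $c=S([t=W]\,\zeta^t)$.

By Lemma 3, the circuit $R'$ emits each value $h(a,i)$ once, before time $K^2+W$. Sum these values with $S$ and output the total at that time. ∎

A relation on $\mathbb N$ is $\Delta_0$ if it is built from polynomial inequalities by Boolean operations and polynomially bounded quantifiers. Polynomial inequalities and Boolean operations can be evaluated at time $0$. A bounded existential quantifier asks whether a bounded sum is positive. Hence *the indicator of every $\Delta_0$ relation has a fast $\zeta$-routine.*

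### 4.3 Unbounded loops

The model does not know how long the machine will run, so it needs windows of growing length. We obtain them by stretching time.

Let $u^{[d]}$ be the signal with value $u_t$ at time $dt$ and zeros in between. If $u$ is a node of a gated circuit fed with $\delta_0$, then $u^{[d]}$ is a node of another such circuit. Indeed, replace each update $s_t=As_{t-1}+v_t$ by $s_t=As_{t-d}+v_t$. The new update is a filter on $(s_t,\dots,s_{t-d+1})$. Its matrix is block-cyclic, is orthogonal when $A$ is, and has $d$-th power $A\oplus\dots\oplus A$.

**Lemma 6 (Window lengths).** *There is a set $P$ of positive integers such that:*

1. *its indicator is a node of a gated circuit fed with $\delta_0$, using only $S$, $S_\zeta$ and their stretched versions;*
2. *$W'\ge\frac43W$ whenever $W<W'$ lie in $P$;*
3. *for every $X\ge2$, the set $P$ has an element between $X$ and $\mathrm{poly}(X)$.*

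The set comes from the continued fraction of $\theta/\pi$; see Appendix B.

**Lemma 7 (Search).** *Suppose $H(a,z)$ has a fast $\zeta$-routine. Suppose also that for each $a$ there is $z^*\in\mathbb N\cup\{\infty\}$ with $H(a,z)=0$ for $z<z^*$ and $H(a,z)=1+F(a)$ for $z\ge z^*$. Here $F(a)\in\mathbb N$ is defined exactly when $z^*$ is finite. Then $F$ has a gated routine with running time at most $\mathrm{poly}(|a|+z^*)$.*

*Proof.* Choose an integer $r\ge2$ such that the routine for $H$ takes at most $(2+|a|+z)^{r-1}$ steps. Define a $\zeta$-routine $R$ with arguments $(a,W)$ by feeding the routine for $H$ with
$$
[t^r\le W<(t+1)^r]\cdot(1,a,t).
$$
It returns $H(a,z)$ for $z=\lfloor W^{1/r}\rfloor$. If $z\ge|a|+2^r+2$, it finishes by time $z+(2z)^{r-1}\le2^rz^{r-1}<W$.

Let $\ell$ be as in Lemma 3 for $R$, and put $L=3(\ell+1)$. For each $W\in P$, call $R$ on $(a,W)$ in the window $[LW,LW+W)$. The spacing condition of Lemma 3 holds, because $LW+(\ell+1)W=\frac43LW\le LW'$ for the next $W'\in P$. With $\beta$ the indicator of $P$, the required inputs are
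$$
z^{(j)}=\big(\beta^{[L+j]},\ a\,\beta^{[L+j]},\ (t\beta)^{[L+j]}\big),\qquad
c=S\big((\zeta^t\beta)^{[L]}-(\zeta^t\beta)^{[L+\ell+1]}\big).
$$

Let $v$ be the second output of $R'$. If $z^*=\infty$, then $v=0$. Otherwise every nonzero value of $v$ equals $1+F(a)$, and one occurs in each window with $W\ge(z^*+|a|+2^r+2)^r$. By Lemma 6, such a window ends within time $\mathrm{poly}(|a|+z^*)$. Put $b=[v>0]$ and output $b\,[Sb=1]\cdot(1,v-1)$. ∎

### 4.4 Simulating a Turing machine

We use one classical fact. *Every relation on $\mathbb N$ that a multitape Turing machine decides in time linear in the binary length of its arguments is $\Delta_0$* (Wrathall, 1978; Cook and Nguyen, 2010, Sec. III.4).

*Proof of Theorem 1.* We may assume that the machine writes its result in binary on an initially empty tape, so $f(w)<2^{\tau(w)}$. Let $Q(a,z,y)$ say that $z\ge1$ and that $a=a(w)$ for a word $w$ on which the machine halts within $\log_2z$ steps with result $y$. This relation is decidable in linear time, so it is $\Delta_0$. By Section 4.2,
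$$
H(a,z)=\sum_{y<z}(1+y)\,[Q(a,z,y)]
$$
has a fast $\zeta$-routine.

Lemma 7 applies, with $z^*=2^{\tau(w)}$ for $a=a(w)$. Lemma 2 then gives a Linear RNN with padding $\mathrm{poly}(2^{|w|}+2^{\tau(w)})$.

Apart from $0$ and $\frac12$, its transition blocks arise from $1$ and the rotation by $\theta$ through stretching and Kronecker products. Both operations preserve orthogonality, rationality, and the property that all eigenvalues are roots of powers of $\zeta$. All other weights are rational. ∎

The same argument gives a gated routine for every partial computable function $\mathbb N^k\to\mathbb N$.

## 5 In-Context Computation with Real Eigenvalues

We now remove the irrational rotation. A partial function $f$ is *elementary* if one can decide whether $f(w)$ is defined, and compute it when it is, in time bounded by a tower of exponentials of fixed height. For total functions this is Kalmár's class.

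**Theorem 2.** *For a partial function $f:\Sigma^*\to\mathbb N$, the following are equivalent.*

*(a) It is computed by a Gated Linear RNN whose eigenvalues all have rational phase.*

*(b) It is computed by a Linear RNN with rational weights whose transition matrices are diagonal with entries in $[0,1]$.*

*(c) It is elementary.*

*Moreover, for each model as in (a), there is an elementary language that no prompt makes it decide.*

Class (a) allows negative eigenvalues, unstable eigenvalues, Jordan blocks and modular counters. It includes both constructions of Petrov et al. (2024). Universal in-context computation is therefore strictly stronger than universal in-context approximation.

The implication (b)⇒(a) is immediate.

**Computing elementary functions: (c)⇒(b).** Every total elementary function on $\mathbb N^k$ is obtained by composition from constants, projections and
$$
x+y,\qquad\max(x-y,0),\qquad\lfloor x/y\rfloor,\qquad2^x,
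$$
where $\lfloor x/0\rfloor=0$ (Mazzanti, 2002; Marchenkov, 2007). We give gated routines for these using only $S$ and $S_{1/2}$.

The first two are computed at time $0$. The quotient is the value of $S\big([y>0]\,[(t+1)y\le x]\big)$ at time $x$.

For the exponential, we accumulate $2^{-x}$ until the total reaches one. Put
$$
r=SS\big([t=x]\,2^{-t}\big),\qquad b=\mathrm{ReLU}\big(1-(t+2)\,|1-r|\big).
$$
For $t<x$ we have $r_t=b_t=0$. For $j=t-x+1\ge1$ we have $r_t=j2^{-x}$. If $j\ne2^x$, then
$$
(t+2)\,|1-r_t|\ge(j+1)\,|2^x-j|\,2^{-x}\ge1 .
$$
So $b$ is a unit pulse at $j=2^x$, and we output $b\cdot(1,t-x+1)$.

Thus there is a routine that maps $a(w)$ to $v=1+f(w)$, or to $v=0$ when $f(w)$ is undefined. Replace its output by $[v>0]\cdot(1,v-1)$ and apply Lemma 2. Kronecker products of the scalars $1$ and $\frac12$ are scalars in $[0,1]$, which gives (b). ∎

**Why nothing more is possible.** On blank input, each signal in a model of class (a) eventually becomes a sum of terms $t^j\mu^t$ with $\mu>0$, along each residue class of a fixed modulus. Such a sum stops changing sign, and then the next ReLU acts linearly. Appendix C shows that each node postpones this moment by at most one exponential. This proves (a)⇒(c) and the last statement of the theorem.

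## 6 Padding, Precision and Continuous Functions

The counting hierarchy $\mathsf{CH}$ consists of the languages defined by a polynomial-time predicate preceded by a fixed number of majority quantifiers over strings of polynomial length (Torán, 1991). It contains the polynomial hierarchy and lies in $\mathsf{PSPACE}$.

**Theorem 3.**

*(a) A language is decided with padding $2^{\mathrm{poly}(n)}$ by a Linear RNN with rational weights if and only if it is in $\mathsf{CH}$. The same holds for Gated Linear RNNs.*

*(b) Suppose the spectrum of a model, gated or not, lies in the closed unit disc. Then $O(\log N)$ bits per intermediate value suffice to obtain its first $N$ outputs to within $\frac14$. If it decides $\{u\#u:u\in\{0,1\}^*\}$, its worst-case padding on words of length at most $n$ is $2^{\Omega(n)}$.*

The proof is in Appendix D. For linear-time machines and such spectra, the padding in Theorem 1 is therefore optimal in general, up to the constant in the exponent.

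We now return to real queries. The first token carries $q\in[0,1]^d$ in $d$ extra input coordinates.

**Corollary 4.** *For each $d$ there is a Linear RNN with rational weights and the following property. For every continuous $f:[0,1]^d\to\mathbb R$ and $\epsilon>0$, there are a binary prompt $p$ and a time $N$ such that, on input $q\,p\,\square\square\cdots$,*
$$
|y_t-f(q)|\le\epsilon\qquad\text{for all }q\in[0,1]^d\text{ and }t\ge N .
$$
*If $f$ is computable, one can take $|p|=O_f(\log\log(1/\epsilon))$ as $\epsilon\to0$.*

The proof is in Appendix E.

**Corollary 5.** *No algorithm decides whether a given Linear RNN with rational weights is a universal in-context approximator for continuous functions.*

*Proof.* Fix an ungated routine for a universal machine. Given a machine $\mathcal M$, start this routine at the first position with the code of $\mathcal M$ as a constant argument. The double prefix sum $v$ of its finishing pulse is identically zero if $\mathcal M$ does not halt, and tends to infinity otherwise.

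Run the model of Corollary 4 in parallel and clip its output to $[-v,v]$. If $\mathcal M$ halts, the result is a universal in-context approximator, with the blanks counted as part of the prompt. Otherwise its output is always zero. ∎

## 7 Discussion and Conclusions

A Linear RNN can run every algorithm although none of its states depends nonlinearly on its own past. Given enough blanks, multiplicative gates do not enlarge the class of computable functions. The phases of the eigenvalues do: allowing one irrational rotation takes this class from the elementary functions to all partial computable functions.

**Safety and security implications.** By the proof of Corollary 5, one cannot decide whether a model will ever produce a nonzero output, even on the all-blank input. Enforcing stability does not restore decidability. Take a rational $0<\rho<1$. In an ungated model, replace each $A$ by $\rho A$, the constant signal by $\rho^i$, and each one-hot coordinate $x_i$ by $\min(x_i,\rho^i)$. This multiplies the output at position $i$ by $\rho^i$ and so preserves its sign. For rational phases, in contrast, Appendix C shows that the signs become periodic within an elementary number of steps.

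**Limitations.** Our results concern expressivity. We make no claim that training finds these models, and we have not optimised their size. The prompts are short, but the padded sequences are exponentially long. Logarithmic precision relies on eigenvalues on the unit circle, since the stable variant above has exponentially small outputs. Finally, Theorem 2 concerns ReLU models with fixed transition matrices. It does not cover input-dependent transitions such as those of Mamba.

## References

- V. Abadie, C. Hutter and H. Bölcskei. 2026. Recurrent neural networks approximate continuous functions. arXiv:2606.20325.
- E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. 2009. On the complexity of numerical analysis. *SIAM J. Comput.* 38(5).
- E. Alsmann and M. Lange. 2025. The computational complexity of satisfiability in state space models. arXiv:2508.18162.
- A. Baker. 1975. *Transcendental Number Theory.* Cambridge University Press.
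- G. Baxter. 1960. An analytic problem whose solution follows from a simple algebraic identity. *Pacific J. Math.* 10.
- C. H. Bennett. 1973. Logical reversibility of computation. *IBM J. Res. Dev.* 17(6).
- S. Cook and P. Nguyen. 2010. *Logical Foundations of Proof Complexity.* Cambridge University Press.
- R. Grazzi et al. 2025. Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR.*
- G. H. Hardy and E. M. Wright. 1979. *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press.
- M. Henriksen and J. R. Isbell. 1962. Lattice-ordered rings and function rings. *Pacific J. Math.* 12.
- W. Hesse, E. Allender and D. A. M. Barrington. 2002. Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Comput. Syst. Sci.* 65(4).
- *Linear-attention transformers are Turing complete: A machine-checked proof in Lean 4.* 2026. arXiv:2612.39772.
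- J. Lu, Z. Shen, H. Yang and S. Zhang. 2021. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53(5).
- S. S. Marchenkov. 2007. Superpositions of elementary arithmetic functions. *J. Appl. Ind. Math.* 1(3).
- S. Mazzanti. 2002. Plain bases for classes of primitive recursive functions. *Math. Logic Q.* 48(1).
- W. Merrill, J. Petty and A. Sabharwal. 2024. The illusion of state in state-space models. *ICML.*
- W. Merrill and A. Sabharwal. 2025. Exact expressive power of transformers with padding. arXiv:2505.18948.
- J. Pérez, P. Barceló and J. Marinkovic. 2021. Attention is Turing-complete. *JMLR* 22.
- A. Petrov, T. A. Lamb, A. Paren, P. H. S. Torr and A. Bibi. 2024. Universal in-context approximation by prompting fully recurrent models. *NeurIPS.*
- R. Qiu, Z. Xu, W. Bao and H. Tong. 2025. Ask, and it shall be given: On the Turing completeness of prompting. *ICLR.*
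- Y. Ran-Milo et al. 2024. Provable benefits of complex parameterizations for structured state space models. *NeurIPS.*
- Y. Sarrof, Y. Veitsman and M. Hahn. 2024. The expressive capacity of state space models: A formal language perspective. *NeurIPS.*
- H. T. Siegelmann and E. D. Sontag. 1995. On the computational power of neural nets. *J. Comput. Syst. Sci.* 50(1).
- J. Torán. 1991. Complexity classes defined by counting quantifiers. *J. ACM* 38(3).
- A. Wang and J. O. Smith. 1997. On fast FIR filters implemented as tail-canceling IIR filters. *IEEE Trans. Signal Process.* 45(6).
- C. Wrathall. 1978. Rudimentary predicates and relative computation. *SIAM J. Comput.* 7(2).
- N. Zubić, Q. Li, Y. Wang and D. Scaramuzza. 2026. When does tool use increase the expressive power of finite-precision recurrent models? arXiv:2607.06155.

## A Removing Multiplicative Gates

We prove Lemma 1. The rule for ReLU below is in the spirit of Henriksen and Isbell (1962). The rule for filters is summation by parts, as in Baxter (1960).

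Regard each signal as a family indexed by $a$. Write $\langle\mathcal A\rangle$ for the signals that ungated circuits generate from a set $\mathcal A$, using the filter matrices allowed by the lemma.

**Multiplication by time.** We have
$$
t\,\mathrm{ReLU}(u)=\mathrm{ReLU}(tu),\qquad t\,S_Au=S_A(tu+S_Au-u).
$$
The second identity follows from $ts_t=A(t-1)s_{t-1}+(s_t-u_t)+tu_t$, where $s=S_Au$. By induction, $\langle\mathcal A\rangle$ is closed under multiplication by $t$ whenever $t\mathcal A\subseteq\langle\mathcal A\rangle$. Since $t\delta_0=0$, this applies to $\mathcal U=\langle(1,a)\delta_0\rangle$.

Let $\mathcal T$ be generated by the signals $t^jb$, where $j\ge0$ and $b$ is one of
$$
[t=|a|],\quad[t<a_1],\quad\dots,\quad[t<a_k].
$$
Then $\mathcal T\subseteq\mathcal U$, and $\mathcal T$ is closed under multiplication by polynomials in $t$. Every member of $\mathcal T$ is bounded in absolute value by a polynomial in $t$ with natural coefficients that does not depend on $a$.

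**Closure under products.** We show that $uv\in\mathcal T$ for $u,v\in\mathcal T$, by induction on the sum of the depths of their expressions. Let $M(t)\ge|v_t|$ be a polynomial bound as above.

- If $u=t^jb$ is a generator, then
$$
uv=t^j\big(\min(\mathrm{ReLU}(v),Mb)-\min(\mathrm{ReLU}(-v),Mb)\big).
$$
- If $u$ is a linear combination, distribute the product.
- If $u=\mathrm{ReLU}(u')$, then $v+M\ge0$ gives
$$
uv=\mathrm{ReLU}(u'v+Mu')-\mathrm{ReLU}(Mu').
$$

The same cases apply with $u$ and $v$ exchanged. In the remaining case, $u$ and $v$ are coordinates of $s=S_Au'$ and $r=S_Bv'$. Expanding $(A\otimes B)(s_{t-1}\otimes r_{t-1})=(s_t-u'_t)\otimes(r_t-v'_t)$ gives
$$
s\otimes r=S_{A\otimes B}\big(u'\otimes r+s\otimes v'-u'\otimes v'\big).
$$
Each product on the right has a smaller sum of depths. This completes the induction.

**Conclusion.** The impulse $(1,a)\delta_{|a|}$ lies in $\mathcal T$, because its coordinates are $[t=|a|]$ and $[t=|a|]\cdot S[t<a_i]$. Feed it to the gated routine. By closure under products, every node lies in $\mathcal T\subseteq\mathcal U$. In particular, so does the output $(1,F(a))\delta_{|a|+T(a)}$. ∎

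## B Clocks from an Irrational Rotation

We use the following form of Baker's theorem (Baker, 1975, Theorem 3.1). Fix nonzero algebraic numbers $\alpha_1,\alpha_2$, determinations of their logarithms, and a degree bound. There is a constant $C_0$ such that, for all algebraic $\beta_0,\beta_1,\beta_2$ within the degree bound and of height at most $B\ge2$, the number
$$
\beta_0+\beta_1\log\alpha_1+\beta_2\log\alpha_2
$$
is either zero or larger than $B^{-C_0}$ in modulus.

### B.1 Proof of Lemma 4

Take $\log\zeta=i\theta$ and $\log(-1)=i\pi$. Write $\eta_t=|t\theta-j\pi|$, where $j=O(t)$ is an integer. We have $\eta_t\ne0$ for $t\geq1$, because $\zeta$ is not a root of unity. We also have $K\eta_t\ne3$. Otherwise $e^{3i}$ would be algebraic, contrary to the Hermite–Lindemann theorem. Baker's theorem therefore gives an integer $C\ge1$ with
$$
\eta_t\ge(2t)^{-C}\quad(t\ge1),\qquad|K\eta_t-3|\ge K^{-C}\quad(K\ge2,\ 1\le t\le K^2).
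$$

Note that $|\operatorname{Im}\zeta^t|=\sin\eta_t$. Let $\tilde\eta_t$ be the Taylor polynomial of $\arcsin$ of order $m=2C+4$, evaluated at this number. The Taylor coefficients are nonnegative rationals with sum $\pi/2$, and the linear coefficient is $1$. Hence
$$
\tfrac2\pi\eta_t\le\tilde\eta_t\le\eta_t,\qquad\eta_t-\tilde\eta_t\le2\eta_t^m .
$$
Let $K\ge25$ and $1\le t\le K^2$. There are three cases.

- If $K\eta_t<3$, then $3-K\tilde\eta_t\ge K^{-C}$.
- If $K\eta_t\ge5$, then $K\tilde\eta_t\ge10/\pi>3$.
- If $3<K\eta_t<5$, then $K\tilde\eta_t\ge3+K^{-C}-2K(5/K)^m\ge3$, since $2K(5/K)^m\le K^{2-m/2}=K^{-C}$.

Thus $[K\eta_t<3]=\min\big(1,\mathrm{ReLU}(K^C(3-K\tilde\eta_t))\big)$. ∎

### B.2 Proof of Lemma 6

Let $E=\{t\ge13:2t\eta_t<3\}$. Its indicator $e$ is available from Lemma 4 with $K=2t$. Define
$$
E'=\{t\in E:\ E\cap(\tfrac34t,t)=\emptyset\},\qquad P=\{3t:t\in E'\}.
$$
Property 2 holds by definition.

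At time $3t$, the signal $S(e^{[3]}-e^{[4]})$ counts the elements of $E$ in $(\frac34t,t]$. So the indicator of $P$ is $e^{[3]}\cdot[S(e^{[3]}-e^{[4]})=1]$. This proves property 1.

For property 3, put $\omega=\theta/\pi$ and $\kappa=3/(2\pi)$. An integer $t\ge13$ lies in $E$ exactly when $|\omega-j/t|<\kappa/t^2$ for some integer $j$. Suppose $s<t$ lie in $E$ and their fractions have different values. Then $1/(st)<\kappa/s^2+\kappa/t^2$, so
$$
\frac ts+\frac st>\frac{2\pi}3>\frac43+\frac34 .
$$
Hence $s<\frac34t$. It follows that every $t\in E$ whose fraction is in lowest terms belongs to $E'$.

Let $j_k/t_k$ be the continued-fraction convergents of $\omega$. Among any three consecutive convergents, one satisfies $|\omega-j_k/t_k|<1/(\sqrt5\,t_k^2)$ (Hardy and Wright, 1979, Theorem 195). Since $1/\sqrt5<\kappa$, its denominator belongs to $E'$ if it is at least $13$.

Finally, $(2t_k)^{-C}\le\eta_{t_k}<\pi/t_{k+1}$, so $t_{k+1}<\pi(2t_k)^C$. The first three denominators above $\max(X,13)$ are therefore bounded by a polynomial in $X$. One of them lies in $E'$. ∎

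## C Rational Phases Give Only Elementary Functions

We prove (a)⇒(c) and the last statement of Theorem 2. View the model as a gated circuit running on $w\square\square\cdots$, with $n=|w|$. Let $\mathbb K$ be a number field containing its weights and eigenvalues. Choose $m\ge1$ such that $\lambda^m\ge0$ for every eigenvalue. Implied constants depend only on the model.

**Sizes of the values.** Say that $\alpha\in\mathbb K$ has *size at most* $H\ge1$ if all its conjugates have modulus at most $2^H$, and $D\alpha$ is an algebraic integer for some positive integer $D\le2^H$. If $\alpha\ne0$, the norm of $D\alpha$ is a nonzero integer, so $|\alpha|\ge2^{-O(H)}$.

For each node $u$ there is an integer $D$, independent of $w$, such that at every position $i\ge1$ the number $D^iu_i$ is an algebraic integer and all conjugates of $u_i$ have modulus at most $D^i$. Indeed, linear combinations, products and filters preserve this property after enlarging $D$, and ReLU returns its argument or zero. So $u_i$ has size $O(i)$.

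**Claim.** *For each node $u$ there are a polynomial $Q$ whose roots are positive elements of $\mathbb K$, and a tower of exponentials $B(n)>n+1$ of fixed height, both independent of $w$, with the following property. For every $i\ge B(n)$, the sequence $k\mapsto u_{i+mk}$ satisfies the linear recurrence with characteristic polynomial $Q$ and has constant sign in $\{-,0,+\}$.*

*Proof.* We use induction over the nodes, and first establish the recurrence.

- The inputs are constant after position $n+1$.
- Linear combinations and products of such sequences again satisfy fixed recurrences. The new roots are old roots or products of old roots.
- The argument of a ReLU has constant sign along each progression. The result is therefore that argument or zero.
- For a filter $s=S_Av$, the difference $s_{i+m(k+1)}-A^ms_{i+mk}$ is a fixed linear combination of the vectors $v_{i+j+mk}$ with $1\le j\le m$. Multiply a common polynomial for these by the characteristic polynomial of $A^m$. By Cayley–Hamilton, the product annihilates $k\mapsto s_{i+mk}$. Zero roots are removed by increasing $B$ by a constant.

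It remains to make the sign constant. For each $i\in[B(n),B(n)+m)$, write
$$
u_{i+mk}=\sum_{\mu,j}c_{\mu,j}\,k^j\mu^k,
$$
where $\mu$ ranges over the roots of $Q$ and $j$ is less than the multiplicity of $\mu$. The coefficients are real, and they are fixed $\mathbb K$-linear functions of the first $\deg Q$ values. They therefore have size $O(B(n))$. Each nonzero coefficient has modulus between $2^{-O(B(n))}$ and $2^{O(B(n))}$.

If all coefficients vanish, the sign is constant. Otherwise let $(\mu,j)$ be the lexicographically largest pair with a nonzero coefficient. For every smaller pair, $k^{j'}(\mu')^k=O(1/k)\cdot k^j\mu^k$. So the leading term determines the sign once $k\ge2^{O(B(n))}$. Replacing $B$ by $2^{O(B)}$ proves the claim. ∎

**Conclusion.** Apply the claim to the first output coordinate. If it is eventually $1$, it is already positive at position $B(n)$. Hence the output at that position tells us whether $f(w)$ is defined and gives its value. Exact simulation in $\mathbb K$ up to that position takes time $\mathrm{poly}(B(n))$. This proves (c).

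The height of $B$ depends only on the model, and a fixed prompt changes $n$ only by a constant. So all languages obtained by prompting this model are decidable within one tower of fixed height. By the time hierarchy theorem, some elementary language is not among them. ∎

## D Bounds on Padding and Precision

We prove Theorem 3.

**Deciding $\mathsf{CH}$.** A routine can recover $n$ from $a=a(w)$, because
$$
\mathrm{ReLU}\big(1-2\,|1-(1+|a|)2^{-t}|\big)=\delta_n .
$$
Use the exponentiation routine of Section 5 to compute the ranges of the majority quantifiers. Also compute $z=2^{r(n)}$, where the polynomial $r$ bounds the running time of the predicate. This takes time $2^{\mathrm{poly}(n)}$.

With $z$ as an extra argument, the statement that the predicate accepts within $\log_2z$ steps is decidable in linear time. It is therefore $\Delta_0$. Each majority quantifier is a bounded sum followed by a comparison. By Lemma 5, the remaining computation has a fast routine, and its arguments are at most $2^{\mathrm{poly}(n)}$. Lemma 2, with $\zeta=(3+4i)/5$, gives the model.

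**The upper bound.** This follows the approach of Merrill et al. (2024). Iterated addition, multiplication, powering, comparison and division of integers are in DLOGTIME-uniform $\mathsf{TC}^0$ (Hesse et al., 2002).

So is computing $A^k$ for a fixed integer matrix $A$ and $k\le N$. Take $X=2^{cN}$ with a large constant $c$, and consider
$$
X^k(I-A/X)^{-1}=\sum_{j\ge0}A^jX^{k-j}.
$$
By Cramer's rule, rounding an entry to the nearest integer takes one division. The least absolute residue of the result modulo $X$ is the corresponding entry of $A^k$.

After clearing denominators, each node of a fixed gated model is computed at all positions up to $N$ by a constant number of rounds of these operations on $O(N)$-bit integers. So the output at position $N$ is in uniform $\mathsf{TC}^0$.

Take $N=2^{\mathrm{poly}(n)}$ beyond the padding bound. Each input bit of this threshold circuit is computable from $w$ in polynomial time. Such a circuit can be evaluated in $\mathsf{CH}$, using one counting oracle per layer (Allender et al., 2009, proof of Theorem 4.1). This proves (a).

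**Precision.** If the spectrum lies in the closed unit disc, then $\|A^k\|\le\mathrm{poly}(k)$. By induction over the nodes, all values up to position $N$ are at most $\mathrm{poly}(N)$. The same induction shows that additive errors of size $\epsilon\le1$ in each operation change these values by at most $\mathrm{poly}(N)\,\epsilon$. Hence $O(\log N)$ bits suffice.

**The lower bound.** Let $D$ be the total state dimension. The states reached after the $2^k$ words $u\in\{0,1\}^k$ lie in a ball of radius $\mathrm{poly}(k)$. By pigeonhole, two distinct words $u,u'$ give states at distance at most $\mathrm{poly}(k)\,2^{-k/D}$.

Continue both words with $\#u$ and then blanks. At any position $N$ where both runs have answered, their outputs differ by $1$. The error bound gives $1\le\mathrm{poly}(N)\,2^{-k/D}$ for large $k$, so $N\ge2^{\Omega(k)}$. This proves (b). ∎

## E Approximating Continuous Functions

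We prove Corollary 4. The prompt is a program for a fixed universal machine. It prints integers $K,k\ge1$ and a table of integers $m(j)$, indexed by $j\in\{0,\dots,K\}^d$, such that
$$
|2^{-k}m(j)-f(q)|\le\epsilon\qquad\text{whenever }\|Kq-j\|_\infty\le1 .
$$
Such a table exists by uniform continuity. If $f$ is computable, one fixed program produces it from $\lceil\log_2(1/\epsilon)\rceil$. This gives the bound on $|p|$.

**Reading the prompt.** Hold $q$ with a prefix sum, and start the reader of Lemma 2 one position later. By Section 4.4 and the proof of Lemma 2, an ungated model produces the impulse $(1,K,a)$, where $a=a(p)$. We measure time from this impulse.

**Rounding the query.** The signal $S\min(q_i,[0\le t<K])$ equals $Kq_i$ from time $K$ on. Let $J=2d+1$. For each offset $o\in\{0,\dots,2d\}$, put
$$
j_i^{(o)}=\sum_{r=1}^K\min\Big(1,\ \mathrm{ReLU}\big(J(Kq_i+o/J-r)\big)\Big).
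$$
An ungated circuit accumulates this sum with $r=t-K$, taking the minimum of each summand with $[K<t\le2K]$.

Unless the fractional part of $Kq_i+o/J$ lies in $(0,1/J)$, the value $j_i^{(o)}$ is an integer in $[0,K]$ within distance $1$ of $Kq_i$. Each coordinate excludes at most one offset. So at least $d+1$ offsets are good in every coordinate.

At time $D=2K+|a|$, all entries of $a$ and $j^{(o)}$ lie in $[0,D]$. By Appendix A, the signal $t\,[t=D]$ is available without gates. Taking minima with it gives the impulses $(1,a,j^{(o)})\delta_D$.

**Evaluating the table.** By Section 4.4, a gated routine computes $k$ and the positive and negative parts of $m(j)$ from $(a,j)$. A further stage outputs $[t=k]\cdot(1,2^{-t}m(j))$. Remove the gates with Lemma 1. Run one copy for each offset and hold its result with a prefix sum.

There are finitely many integer vectors $j$, so all copies with good offsets finish by a time independent of $q$. From then on, at least $d+1$ of the $2d+1$ held values are within $\epsilon$ of $f(q)$. Their median is then also within $\epsilon$ of $f(q)$, whatever the other copies do. This use of medians follows Lu et al. (2021). The median is a composition of minima and maxima, so a final ReLU MLP computes it. ∎
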